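\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{reduction}{Reduction Rule}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Almost Envy-Free Allocations for Few Agents\\ with Additive Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the allocation of indivisible items to agents with additive externalities. Aziz, Suksompong, Sun, and Walsh proved that three agents always admit an allocation that is envy-free up to one item (EF1) under two assumptions: valuations are binary, and there are no chores. They conjectured that the second assumption is unnecessary. We prove this conjecture with a linear-time algorithm and without computer search. We then drop the first assumption instead, and show that three agents with additive valuations and no chores always admit an EF2 allocation. With neither assumption, three agents admit an EF5 allocation. For $n\ge 3$ agents, the last two guarantees become EF$(2n-4)$ and EF$(4n-7)$.
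\end{abstract}

\section{Introduction}

When indivisible items are divided, an agent often cares about where the other items go as well as about her own bundle. An heir may be glad that a house goes to a sibling whom she visits, and a firm may be hurt more when a license goes to one competitor than to another. Such effects are called \emph{externalities}. In their presence, an agent is said to envy another if she would gain from exchanging their two bundles \citep{Velez16}.

\citet{ASSW23} adapted the usual relaxations of envy-freeness to this setting. An allocation is \emph{envy-free up to $k$ items (EF$k$)} if the envy of any agent towards any other vanishes once at most $k$ items are disregarded. They showed that two agents always admit an EF1 allocation. For three agents they obtained EF1 under two assumptions. Valuations must be binary, and there must be no chores, meaning that no agent would rather see an item with someone else than with herself. Their proof reduces every instance to a list of small cases, which are checked by a program. They conjectured that binary valuations alone suffice for three agents, and asked which EF$k$ guarantee holds in general.

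\citet{CDNS26} determined the growth rate: with $n$ agents, the best possible $k$ is $\Theta(\sqrt n)$. This says little about the small groups that arise in inheritances or partnerships. Their lower bound excludes EF1 only for thousands of agents, and the upper bound given by their proof is never below $14$. In particular, their work does not decide the conjecture.

In this paper we remove each of the two assumptions in turn, and then both. Valuations and externalities are additive throughout. Table~\ref{tab:results} shows the results for three agents.

First, we prove the conjecture. Three agents with binary valuations always admit an EF1 allocation, whether or not there are chores, and one can be computed in linear time (Theorem~\ref{thm:binary}). The allocation is also envy-free up to any item (EFX), and no two agents envy each other. The main new step merges two goods into one chore, or two chores into one good. It leaves at most five items, which we allocate by hand.

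Second, we allow arbitrary real values. If there are no chores, three agents always admit an EF2 allocation, and $n\ge3$ agents admit an EF$(2n-4)$ allocation (Theorem~\ref{thm:nochore}). The proof uses the colorful Carath\'eodory theorem to find an allocation that is exactly envy-free when a few items are counted at a discount.

Third, with real values and chores, the same method gives EF5 for three agents and EF$(4n-7)$ for $n\ge3$ agents (Theorem~\ref{thm:general}). For real values, both algorithms run in polynomial time when $n$ is fixed. Their guarantees improve on that of \citet{CDNS26} for small $n$, but not asymptotically, and we do not claim that they are optimal.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
 & No chores & Chores allowed\\
\hline
Binary values & EF1 \citep{ASSW23} & EF1 (Theorem~\ref{thm:binary})\\
Real values & EF2 (Theorem~\ref{thm:nochore}) & EF5 (Theorem~\ref{thm:general})\\
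\hline
\end{tabular}
\caption{Guarantees for three agents with additive externalities.}
\label{tab:results}
\end{table}

\section{Related Work}

Envy defined through exchanges of bundles was studied by \citet{Velez16} and, for cake cutting, by \citet{BPZ13}. \citet{SSG21} considered maximin shares for indivisible goods with positive externalities.

Our starting point is the three-agent theorem of \citet{ASSW23}. We take from their proof the plan of shrinking an instance by reduction rules, and the observation that the absence of mutual envy lets one add an item that is contested by only two agents. \citet{DEKS24} studied the complexity of finding fair allocations in this model. They showed that EF1 and EFX coincide for binary valuations, and that instances in which each agent uses only two values are equivalent to binary ones. Theorem~\ref{thm:binary} therefore covers such instances as well.

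\citet{CDNS26} derived their bounds from multicolor discrepancy. Their $\Omega(\sqrt n)$ lower bound holds for binary valuations without chores, so Theorem~\ref{thm:binary} cannot extend to all $n$. Their upper bound is $14T$, where the positive integer $T=O(\sqrt n)$ is a discrepancy bound. Whatever the value of $T$, our bounds are smaller for $3\le n\le5$ in general and for $3\le n\le 8$ without chores.

Using linear dependencies to make all but a few variables integral is a classical method \citep{BG81,BF81}. \citet{GY25} used it to find EF1 allocations for two couples, and we borrow their device of saving one fractional variable by introducing a common slack. In our version an item is never split between agents. This makes the feasible region nonconvex, and the theorem of \citet{Barany82} is what allows us to make progress in it.

\section{Model}

There is a set $N=\{1,\dots,n\}$ of agents and a set $A$ of $m$ items. An allocation $\pi=(\pi_1,\dots,\pi_n)$ is a partition of $A$ into possibly empty bundles, and $\pi(a)$ is the agent who holds $a$. Agent $i$ obtains the value $V_i(j,a)\in\R$ if item $a$ goes to agent $j$, and her value for $\pi$ is $V_i(\pi)=\sum_{j\in N}\sum_{a\in\pi_j}V_i(j,a)$. Valuations are \emph{binary} if every $V_i(j,a)$ is $0$ or $1$. There are \emph{no chores} if $V_i(i,a)\ge V_i(j,a)$ for all $i$, $j$ and $a$.

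Let $\pi^{i\leftrightarrow j}$ be the result of exchanging the bundles of $i$ and $j$. The \emph{surplus} of $i$ over $j$ is
\[
D_{ij}(\pi)=V_i(\pi)-V_i(\pi^{i\leftrightarrow j}),
\]
and $i$ \emph{envies} $j$ if it is negative. For $C\subseteq A$, we write $\pi-C$ for the allocation of $A\setminus C$ induced by $\pi$.

\begin{definition}[EF$k$ and EFX, \citealp{ASSW23}]
An allocation $\pi$ is EF$k$ if for all distinct $i,j$ there is a set $C$ of at most $k$ items with $D_{ij}(\pi-C)\ge0$. It is EFX if $D_{ij}(\pi-\{a\})\ge0$ whenever $i$ envies $j$ and $D_{ij}(\pi-\{a\})>D_{ij}(\pi)$.
\end{definition}

Like \citet{ASSW23} and \citet{CDNS26}, we work with the differences $\Delta_{ij}(a)=V_i(i,a)-V_i(j,a)$, extended additively to sets. Then $D_{ij}(\pi)=\Delta_{ij}(\pi_i)-\Delta_{ij}(\pi_j)$. Put $d=n(n-1)$, and index the coordinates of $\R^d$ by ordered pairs of distinct agents. The \emph{effect} of giving item $a$ to agent $u$ is the vector $q_a^u\in\R^d$ defined by
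\[
(q_a^u)_{ij}=\begin{cases}\Delta_{ij}(a)&\text{if }u=i,\\ -\Delta_{ij}(a)&\text{if }u=j,\\ 0&\text{otherwise.}\end{cases}
\]
The vector of surpluses is $D(\pi)=\sum_{a\in A}q_a^{\pi(a)}$, and
\begin{equation}\label{eq:zero}
\sum_{u\in N}q_a^u=0\qquad\text{for every item }a.
\end{equation}
Inequalities between vectors are meant coordinatewise.

\section{Three Agents with Binary Valuations}

In this section we prove the conjecture of \citet{ASSW23}.

\begin{theorem}\label{thm:binary}
For three agents with binary valuations, there is always an allocation that is EF1 and EFX and in which no two agents envy each other. It can be computed in time $O(m)$.
\end{theorem}

All surpluses are integers here. Call an allocation \emph{safe} if every surplus is at least $-1$ and there is no pair with $D_{ij}=D_{ji}=-1$. Increasing surpluses preserves safety. We show that a safe allocation always exists. Three reduction rules shrink the instance, and what remains has so much structure that it can be allocated directly.

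\subsection{Items as Digraphs}

We identify an item $a$ with the vector $\delta=(\Delta_{ij}(a))_{i\ne j}$. Depending on whether $V_i(i,a)$ is $1$ or $0$, the two entries $\delta_{ij}$ of agent $i$ both lie in $\{0,1\}$ or both lie in $\{0,-1\}$. In this section an \emph{item} is any vector with this property, and an instance is a finite list of items.

The effect of giving $\delta$ to an agent makes sense for every $\delta\in\R^6$, and it is linear in $\delta$. The \emph{effect on the pair} $\{u,v\}$ is the change in $(D_{uv},D_{vu})$. Giving $\delta$ to $u$ has effect $(\delta_{uv},-\delta_{vu})$ on this pair, and so does giving $-\delta$ to $v$. Giving it to the third agent has no effect on the pair.

Let $G(\delta)$ be the digraph on $N$ that has an arc $u\to v$ if $\delta_{uv}<0$ or $\delta_{vu}>0$. Thus the arc is present exactly when giving $\delta$ to $u$ decreases a surplus of the pair $\{u,v\}$. Giving $\delta$ to a \emph{sink}, that is, a vertex without outgoing arcs, decreases no surplus. The digraph $G(-\delta)$ is the reverse of $G(\delta)$.

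\subsection{Reduction Rules}

Each rule decreases the number of items. For each rule we prove that a safe allocation of the reduced instance yields a safe allocation of the original instance.

\begin{reduction}\label{rule:single}
Delete an item $\delta$ if $G(\delta)$ is not strongly connected.
\end{reduction}

\begin{proof}
If $G(\delta)$ has a sink, give the item to that agent. Otherwise, a strongly connected component without outgoing arcs consists of exactly two agents $i$ and $j$. Giving the item to either of them decreases no surplus that involves the third agent. Both arcs between $i$ and $j$ are present, so $\delta_{ij}=\delta_{ji}\in\{1,-1\}$. The two choices therefore change $(D_{ij},D_{ji})$ by $(1,-1)$ and $(-1,1)$, in some order.

Suppose without loss of generality that $D_{ij}\le D_{ji}$ in the safe allocation of the other items. Then $D_{ij}\ge-1$ and $D_{ji}\ge0$. After we add $(1,-1)$, we have $D_{ij}\ge0$ and $D_{ji}\ge-1$.
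\end{proof}

Suppose that $G(\delta)$ is strongly connected, and let $P$ be the set of agents whose two entries in $\delta$ are nonnegative. The entries of the other agents are nonpositive, so no arc leaves $P$. Hence $P=N$ or $P=\emptyset$. It follows that $\delta=S$ or $\delta=-S$ for a nonzero $S\in\{0,1\}^6$. We call the item a \emph{good} in the first case and a \emph{chore} in the second, and we call $S$ its \emph{pattern}. The next two rules concern such items.

\begin{reduction}\label{rule:merge}
Suppose that two items have patterns $S$ and $S'$ such that $G(S-S')$ is acyclic. If one is a good and the other is a chore, delete both. Otherwise, replace them by the single item constructed below.
\end{reduction}

\begin{proof}
Let the items be $\delta$ and $\delta'$. In the first case $\delta+\delta'=\pm(S-S')$, so $G(\delta+\delta')$ is acyclic. We give both items to one of its sinks.

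In the second case $G(\delta-\delta')$ is acyclic. List the agents as $i,j,k$ so that no arc goes from an earlier agent to a later one. On each pair, giving $\delta-\delta'$ to the earlier agent then has a nonnegative effect. Let $\gamma$ agree with $\delta$ on the four coordinates that involve $i$, and with $\delta'$ on the coordinates $jk$ and $kj$. The new item is $-\gamma$. Its entries all lie in $\{0,1\}$ or all lie in $\{0,-1\}$, so it is indeed an item.

Given a safe allocation of the reduced instance, take $-\gamma$ away from its holder. Of the other two agents, give $\delta$ to the earlier and $\delta'$ to the later. The table shows the net effect of this replacement on each pair. An entry $u$ stands for the effect of giving $\delta-\delta'$ to $u$, and $0$ means no change.
\[
\begin{array}{ccc|ccc}
\text{holder of }-\gamma&\delta\text{ goes to}&\delta'\text{ goes to}&\{i,j\}&\{i,k\}&\{j,k\}\\
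\hline
k&i&j&i&0&0\\
j&i&k&0&i&0\\
i&j&k&0&i&j
\end{array}
\]
Each agent named in the last three columns is the earlier agent of the pair, so no surplus decreases.
\end{proof}

We call an item, and its pattern $S$, \emph{cyclic} if $G(S)$ contains a directed triangle. If $G(S)$ is strongly connected and has no directed triangle, then every arc lies on a cycle of length two. In this case there is an agent $i$ such that $S$ equals $1$ on the four coordinates involving $i$ and $0$ on the other two. We call such an item a \emph{path} with \emph{center} $i$.

\begin{reduction}\label{rule:paths}
Delete two paths with different centers if both are goods or both are chores.
\end{reduction}

\begin{proof}
Let the centers be $i$ and $j$. Give the path with center $i$ to $j$, and the path with center $j$ to $i$. Each affects only the pair $\{i,j\}$, and the two effects cancel.
\end{proof}

\subsection{Kernel}

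A \emph{kernel} is an instance to which no rule applies. To describe it, we read the names of agents modulo $3$. We refer to $\{e,e+1\}$ as \emph{pair $e$}, and to $(D_{e,e+1},D_{e+1,e})$ as its \emph{state}.

Let $S$ be a cyclic pattern. Its \emph{height} on pair $e$ is $h_e=S_{e,e+1}-S_{e+1,e}$. Since $S_{e,e+1}$ and $S_{e+1,e}$ are not both zero, giving $S$ to agent $e$ adds $r(h_e)$ to the state of pair $e$, where
\begin{equation}\label{eq:r}
r(1)=(1,0)\ \ge\ r(0)=(1,-1)\ \ge\ r(-1)=(0,-1).
\end{equation}
Giving $S$ to agent $e+1$ adds $-r(h_e)$ instead. We say that a cyclic item \emph{pushes} pair $e$ if it adds $r(h_e)$ to its state, and \emph{pulls} pair $e$ if it adds $-r(h_e)$. Wherever it is placed, a cyclic good or chore pushes one pair, pulls another, and \emph{skips} the third. By choosing its holder, we can prescribe any one of these three pairs.

\begin{lemma}\label{lem:structure}
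A kernel has at most two paths, and if it has two, they are a good and a chore with different centers. Its cyclic items can be listed as $x_1,\dots,x_t$ so that on every pair their heights are strictly decreasing. In particular, $t\le3$.
\end{lemma}

\begin{proof}
Rule~\ref{rule:merge} applies to any two items with the same pattern, so paths have different centers. By Rule~\ref{rule:paths}, at most one of them is a good and at most one is a chore.

Let $S$ and $S'$ be the patterns of two cyclic items, with heights $h$ and $h'$. Giving $S-S'$ to agent $e$ adds $r(h_e)-r(h'_e)$ to the state of pair $e$. By \eqref{eq:r}, the digraph $G(S-S')$ has the arc $e\to e+1$ exactly when $h_e<h'_e$, and the arc $e+1\to e$ exactly when $h_e>h'_e$. It thus has no cycle of length two. As Rule~\ref{rule:merge} does not apply, it has a directed triangle. Hence $h_e>h'_e$ for all $e$, or $h_e<h'_e$ for all $e$.
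\end{proof}

\begin{proposition}\label{prop:kernel}
Every kernel has a safe allocation.
\end{proposition}

\begin{proof}
It suffices to make the state of each pair at least $(0,0)$ or at least one of the six vectors $\pm r(h)$.

\emph{Case 1: there is a path.} If there is exactly one, give it to an agent other than its center. If there are two, with centers $i$ and $j$, give both to $i$. They are a good and a chore, so their effects on $\{i,j\}$ cancel. Either way, the paths together change the state of just one pair, by $(1,-1)$ or $(-1,1)$. Renaming each agent $e$ as $-e$ exchanges the two coordinates of every state, and the instance remains a kernel. We may therefore assume that the paths add $r(0)=(1,-1)$ to a pair $p_1$. Take $x_1,\dots,x_t$ as in Lemma~\ref{lem:structure} for this naming. If $t=0$, we are done.

Otherwise, for $\ell=2,\dots,t$ in turn, place $x_\ell$ so that it pulls $p_{\ell-1}$, and let $p_\ell$ be the pair that it pushes. The heights of $x_2$ are at most $0$, so by \eqref{eq:r} its pull and the effect of the paths have a nonnegative sum. Likewise, the heights of $x_3$ are below those of $x_2$, so the pull of $x_3$ and the push of $x_2$ have a nonnegative sum. Apart from these sums, the only effect so far is a single vector $r(h)$ on pair $p_t$. Place $x_1$ so that it skips $p_t$. Every pair now has state at least one of the vectors $\pm r(h)$.

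\emph{Case 2: there is no path.} If $t\le1$, every allocation is safe.

If $t=2$, one of the items has nonzero height on pair $1$. Let it push that pair if the height is $1$, and pull it if the height is $-1$. The effect on pair $1$ is $(1,0)$ or $(0,1)$, which is nonnegative. The item affects one further pair $p$, and we place the other item so that it skips $p$. This allocation is safe.

If $t=3$, the items $x_1,x_2,x_3$ have heights $1,0,-1$, respectively, on every pair. Place $x_2$ anywhere, and suppose that it pushes $p$ and pulls $p'$. Let $x_1$ pull $p$ and let $x_3$ push $p'$. The push of $x_1$ and the pull of $x_3$ are nonnegative. Thus the state of $p$ is at least $r(0)-r(1)=(0,-1)$, the state of $p'$ is at least $r(-1)-r(0)=(-1,0)$, and the state of the third pair is nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}

\begin{proof}
Add the items one by one to an initially empty pool, and after each addition apply the rules within the pool for as long as possible. By Lemma~\ref{lem:structure}, the pool never has more than six items, so each step takes constant time. There are at most $m$ applications, since each decreases the total number of items. Find a safe allocation of the final pool by Proposition~\ref{prop:kernel}. Then undo the rules in reverse order, keeping track of the six surpluses. This produces a safe allocation of $A$ in time $O(m)$.

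In a safe allocation no two agents envy each other. If $i$ envies $j$, then $D_{ij}=-1$. Some item then contributes $-1$ to $D_{ij}$, and removing it eliminates the envy. By integrality, so does every removal that increases $D_{ij}$. The allocation is therefore EF1 and EFX.
\end{proof}

\section{General Additive Valuations}

We now allow arbitrary real values and any number $n\ge3$ of agents. Statements about running time assume that the values are rational.

\begin{theorem}\label{thm:nochore}
For $n\ge3$ agents with additive valuations and no chores, there is always an EF$(2n-4)$ allocation, and for fixed $n$ it can be computed in polynomial time. In particular, three such agents admit an EF2 allocation.
\end{theorem}

\begin{theorem}\label{thm:general}
For $n\ge3$ agents with arbitrary additive valuations, there is always an EF$(4n-7)$ allocation, and for fixed $n$ it can be computed in polynomial time. In particular, three agents admit an EF5 allocation.
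\end{theorem}

It is tempting to round an envy-free fractional allocation in which few items are split. However, agent $i$ may then lose her share of a very valuable item to a third agent, and removing a few items from the bundle of $j$ need not make up for this loss. We avoid the difficulty by never splitting an item.

\subsection{Weighted Allocations}

A \emph{weighted allocation} $(\pi,s)$ consists of an allocation $\pi$ and a weight $s_a\in[0,1]$ for each item. It is \emph{envy-free} if
\[
\sum_{a\in A}s_a\,q_a^{\pi(a)}\ge0 .
\]
An item is \emph{discounted} if $s_a<1$, and \emph{fractional} if $0<s_a<1$. Setting all weights to zero gives envy-freeness trivially. Our aim is to keep envy-freeness while discounting few items. We use the conic form of the colorful Carath\'eodory theorem.

\begin{theorem}[\citealp{Barany82}]\label{thm:barany}
Let $X_1,\dots,X_z\subseteq\R^z$ be nonempty sets, and suppose that for each $\ell$ the vector $y$ is a nonnegative combination of vectors in $X_\ell$. Then there are $x_1\in X_1,\dots,x_z\in X_z$ such that $y$ is a nonnegative combination of $x_1,\dots,x_z$.
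\end{theorem}

Recall that $d=n(n-1)$, and let $\one\in\R^d$ be the all-ones vector.

\begin{lemma}\label{lem:step}
Let $B$ be a set of $d$ items and let $b\in\R^d$. Suppose that
\begin{equation}\label{eq:system}
b+\sum_{a\in B}s_a\,q_a^{\sigma(a)}=\theta\one
\end{equation}
has a solution with $\sigma\colon B\to N$, $s\in[0,1]^B$ and $\theta\ge0$. Then it has such a solution in which $s_a=1$ for some $a\in B$.
\end{lemma}

\begin{proof}
For each $\sigma$, the points $(s,\theta)\in[0,1]^B\times\R$ that satisfy \eqref{eq:system} form a possibly empty polytope $P_\sigma$. There are finitely many vertices altogether, so we can fix $M>0$ such that $M\theta+d<0$ at every vertex with $\theta<0$. Choose $\sigma$ and a vertex $(s,\theta)$ of $P_\sigma$ that maximize
\[
\Phi=M\theta+\sum_{a\in B}s_a
\]
over all these polytopes. The maximum is nonnegative by assumption, so $\theta\ge0$. We suppose that all $s_a<1$ and derive a contradiction.

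Let $F=\{a\in B: s_a>0\}$ and $Z=B\setminus F$. The vectors $\one$ and $q_a^{\sigma(a)}$ for $a\in F$ are linearly independent, since a dependency would allow us to move in two opposite directions from the vertex. Their span $W$ has dimension $|F|+1$, so $Z\ne\emptyset$ and $\R^d/W$ has dimension $|Z|-1$. Choose a linear function $\varphi\colon\R^d\to\R$ with
\[
\varphi(\one)=-M\qquad\text{and}\qquad\varphi\big(q_a^{\sigma(a)}\big)=1\quad\text{for }a\in F.
\]
For $a\in Z$, consider the $n$ vectors
\[
\big(q_a^u+W,\ 1-\varphi(q_a^u)\big)\in(\R^d/W)\times\R,\qquad u\in N .
\]
By \eqref{eq:zero} they sum to $(0,n)$, and they lie in a space of dimension $|Z|$. Theorem~\ref{thm:barany} with $y=(0,1)$ gives an agent $u(a)$ and a number $t_a\ge0$ for each $a\in Z$ such that
\begin{equation}\label{eq:colorful}
\sum_{a\in Z}t_a\,q_a^{u(a)}\in W\qquad\text{and}\qquad\sum_{a\in Z}t_a\Big(1-\varphi\big(q_a^{u(a)}\big)\Big)=1 .
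\end{equation}
Redefine $\sigma(a)=u(a)$ for $a\in Z$. These items have weight zero, so \eqref{eq:system} still holds. By the first part of \eqref{eq:colorful}, there are real numbers $\tau$ and $t_a$ for $a\in F$ with
\[
\sum_{a\in B}t_a\,q_a^{\sigma(a)}=\tau\one .
\]
Applying $\varphi$ and using the second part of \eqref{eq:colorful}, we get $\sum_{a\in B}t_a-1=-M\tau$. For small $\eta>0$ the point $(s+\eta t,\theta+\eta\tau)$ lies in $P_\sigma$, because $0<s_a<1$ on $F$ and $t_a\ge0$ on $Z$. At this point $\Phi$ is larger by $\eta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:weighted}
There is an envy-free weighted allocation in which
\begin{enumerate}
\item at most $d-1$ items are discounted,
\item each agent holds at most $2n-3$ fractional items, and
\item any two agents together hold at most $4n-7$ fractional items.
\end{enumerate}
For fixed $n$ it can be computed in polynomial time.
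\end{lemma}

\begin{proof}
Start with any allocation and with all weights zero. We first maintain the condition that $\sum_a s_aq_a^{\pi(a)}$ is a nonnegative multiple of $\one$. While at least $d$ items are discounted, choose a set $B$ of $d$ discounted items that includes all fractional ones. Apply Lemma~\ref{lem:step} with $b=\sum_{a\notin B}s_aq_a^{\pi(a)}$, and update the holders and weights on $B$. This decreases the number of discounted items. It also leaves at most $d-1$ fractional items, so the next set $B$ can be chosen in the same way. After at most $m$ steps the first property holds.

From now on we maintain only envy-freeness. For a set $U$ of one or two agents, let $d_U$ be the number of coordinates $ij$ with $i\in U$ or $j\in U$. Thus $d_U=2n-2$ if $|U|=1$, and $d_U=4n-6$ if $|U|=2$. Suppose that the agents in $U$ hold a set $F$ of $d_U$ fractional items. The vectors $q_a^{\pi(a)}$ for $a\in F$ lie in a coordinate subspace of dimension $d_U$, so they are linearly dependent or they span this subspace. In both cases there is a nonzero $t\in\R^F$ with $\sum_{a\in F}t_aq_a^{\pi(a)}\ge0$. Move the weights on $F$ in direction $t$ until one of them reaches $0$ or $1$. This preserves envy-freeness and the first property, and it decreases the number of fractional items. After at most $d-1$ such moves the other two properties hold.

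For fixed $n$, a solution as in Lemma~\ref{lem:step} is found by trying every $\sigma$ and every choice of the item with weight $1$, and solving a linear program with a constant number of variables and constraints. The vector $b$ is always a sum of vectors $q_a^u$, so its encoding length is polynomial. The second stage solves a constant number of linear systems.
\end{proof}

\subsection{No Chores}

\begin{proof}[Proof of Theorem~\ref{thm:nochore}]
All differences $\Delta_{ij}(a)$ are nonnegative. Let $k=2n-4$. Since $n\ge3$, we have $k\ge n-1$ and hence $nk\ge d$. Take $(\pi,s)$ from Lemma~\ref{lem:weighted}, and let $F_i$ be the set of fractional items in $\pi_i$, so that $|F_i|\le k+1$. We keep the weights fixed and move some of the discounted items.

Call agent $i$ \emph{crowded} if $|F_i|=k+1$ and $\sum_{a\in F_i}s_a<1$. For each $j\ne i$, a crowded agent $i$ marks one item of $F_i$ that maximizes $\Delta_{ij}$. She marks at most $n-1\le k$ items, so some item of $F_i$ is unmarked. Withdraw one unmarked item of $F_i$ from each crowded agent $i$, and also withdraw all items of weight zero. Hand the withdrawn items out one at a time, each to an agent who currently holds fewer than $k$ discounted items. Such an agent always exists, because fewer than $nk$ items are discounted. Let $\pi'$ be the resulting allocation.

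Fix distinct agents $i$ and $j$. We first claim that
\begin{equation}\label{eq:own}
\Delta_{ij}(\pi'_i)\ge\sum_{a\in\pi_i}s_a\Delta_{ij}(a).
\end{equation}
If $i$ is not crowded, she keeps all her items of positive weight, and \eqref{eq:own} follows. If she is crowded, she keeps her items of weight $1$ and the item that she marked for $j$. The weights on $F_i$ sum to less than $1$, so this marked item has $\Delta_{ij}$-value at least $\sum_{a\in F_i}s_a\Delta_{ij}(a)$. Again \eqref{eq:own} follows.

Next, we claim that there is a set $C\subseteq\pi'_j$ of at most $k$ items with
\begin{equation}\label{eq:other}
\Delta_{ij}(\pi'_j\setminus C)\le\sum_{a\in\pi_j}s_a\Delta_{ij}(a).
\end{equation}
The bundles $\pi_j$ and $\pi'_j$ contain the same items of weight $1$. If $\pi'_j$ has at most $k$ discounted items, let $C$ consist of them. Otherwise $j$ received no withdrawn item and kept all of $F_j$, and $|F_j|=k+1$. She is then not crowded, so the weights on $F_j$ sum to at least $1$. An item $a^*\in F_j$ that minimizes $\Delta_{ij}$ therefore satisfies $\Delta_{ij}(a^*)\le\sum_{a\in F_j}s_a\Delta_{ij}(a)$, and we take $C=F_j\setminus\{a^*\}$.

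Since $(\pi,s)$ is envy-free, the right-hand side of \eqref{eq:own} is at least that of \eqref{eq:other}. Hence $D_{ij}(\pi'-C)\ge0$, and $\pi'$ is EF$k$. Passing from $(\pi,s)$ to $\pi'$ takes polynomial time.
\end{proof}

The same guarantee holds if all differences $\Delta_{ij}(a)$ are nonpositive. Indeed, replacing each $\Delta_{ij}$ by $-\Delta_{ji}$ gives an instance without chores and merely exchanges $D_{ij}$ with $D_{ji}$.

\subsection{Chores Allowed}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $k=2n-4$ again, and take $(\pi,s)$ from Lemma~\ref{lem:weighted}. Every agent holds at most $k+1$ fractional items. Since $4n-7=2k+1$, at most one agent holds exactly $k+1$. Withdraw the items of weight zero and hand them out as in the previous proof, each to an agent with fewer than $k$ discounted items. The resulting weighted allocation $(\pi',s)$ is still envy-free, and any two agents together hold at most $2k+1$ discounted items.

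Fix distinct agents $i$ and $j$, and write $c_a=(q_a^{\pi'(a)})_{ij}$. Let $C$ be the set of discounted items with $c_a<0$. These items are held by $i$ or $j$, so $|C|\le2k+1$. We have $c_a\ge s_ac_a$ for $a\notin C$, and $0\ge s_ac_a$ for $a\in C$. Therefore
\[
D_{ij}(\pi'-C)=\sum_{a\notin C}c_a\ \ge\ \sum_{a\in A}s_ac_a\ \ge\ 0 .
\]
The running time follows from Lemma~\ref{lem:weighted}.
\end{proof}

A small example explains why the conclusion of Theorem~\ref{thm:general} has to be weaker than EF1.

\begin{example}\label{ex:three}
Take three agents, with names read modulo $3$, and three items $a,b,c$. Let $V_i(i,b)=1$, $V_i(i,c)=2$, $V_i(i+1,a)=2$ and $V_i(i-1,a)=-2$ for every $i$, and let all other values be $0$. By symmetry we may assume that agent $1$ holds $a$, which then contributes $-2$ to both $D_{12}$ and $D_{21}$.

If agent $3$ holds $b$ and $c$, the nonzero contributions to $D_{23}$ are $-1$ and $-2$. If exactly one of agents $1$ and $2$ holds an item of $\{b,c\}$, the surplus of the other over her has at least two negative contributions and no positive one. If they hold one such item each, the surplus of the holder of $b$ over the holder of $c$ has contributions $-2$, $-2$ and $1$. In every case, removing one item does not eliminate the envy.
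\end{example}

\section{Conclusion}

We showed that three agents with binary additive valuations always admit an EF1 allocation under externalities, as conjectured by \citet{ASSW23}. For three agents with real additive valuations, we obtained EF2 without chores and EF5 in general. Two gaps remain. Without chores, the best guarantee for three agents is EF1 or EF2, and we do not know which. With chores, it lies between EF2 and EF5. It would also be interesting to find the smallest number of agents for which a binary instance has no EF1 allocation. This number is finite by \citet{CDNS26}, and it is at least four by Theorem~\ref{thm:binary} and the two-agent result of \citet{ASSW23}.

\end{document}
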